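# On the Fragility of Fictitious Play in Zero-Sum Games: A Variational Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Fictitious play (FP) converges in every two-player zero-sum game, but payoffs in applications are seldom exactly opposed. We determine when the guarantee survives small changes of the payoffs. A zero-sum game with a unique equilibrium has a neighborhood in which continuous-time FP always converges if and only if the equilibrium uses at most two actions per player. With three or more actions, there are arbitrarily close open sets of games with periodic orbits. For almost every such zero-sum game, a whole half-space of perturbations creates these orbits, and we compute their period and Nash gap to first order. The proof obtains them from the optimum of an auxiliary identical interest game. Finally, we give a complete characterization near Rock-Paper-Scissors: continuous-time FP always converges exactly in the games that are strategically equivalent to zero-sum games.

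## 1 Introduction

In fictitious play [Brown, 1951], each player repeatedly best responds to the empirical distribution of the opponent's past actions. These distributions approach the Nash equilibria (NE) in zero-sum games [Robinson, 1951] and in potential games [Monderer and Shapley, 1996]. In general they can cycle forever [Shapley, 1964].

Chen et al. [2022] studied the games between pure competition and pure cooperation. They split a game into its potential part $\mathbf P$ and its harmonic part $\mathbf H$. They proved that FP converges on the whole line $\lambda\mathbf P+(1-\lambda)\mathbf H$ if $\mathbf P+\mathbf H$ is strategically equivalent to a zero-sum or an identical interest game. Such lines are very special, and their paper closes by asking how FP behaves in perturbed zero-sum games. The answer decides whether the classical guarantee can be used when a model is only approximately zero-sum.

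**Our techniques and results.** We let the two players jointly choose periodic *schedules* of actions, with equilibrium frequencies, so as to maximize a common payoff. An optimal pair of schedules is a cycle of FP in the zero-sum game. We prove that this cycle generically survives all small perturbations, although they destroy the variational structure. With at least three actions, it also correlates the two players. A perturbation that rewards this correlation turns the cycle into a periodic orbit of beliefs.

Our contributions are the following.

- For every zero-sum game with a unique NE, we decide whether convergence of continuous-time FP (CFP) is robust. It is robust exactly when the NE uses at most two actions per player (Theorem 1). The same holds for discrete-time FP with vanishing best-response errors, the version underlying fictitious self-play [Heinrich et al., 2015].
- For almost every zero-sum game with a larger support, convergence fails immediately along a half-space of directions (Theorem 2). In particular, it fails arbitrarily close to $\lambda=0$ on a typical line $\lambda\mathbf P+(1-\lambda)\mathbf H$ of square games with at least three actions.
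- Near Rock-Paper-Scissors, strategic equivalence to a zero-sum game is necessary as well as sufficient for CFP to converge always (Theorem 3).

As in the usual fictitious play property, convergence means convergence of every path. The orbits that we construct need not be attracting. Our positive results cover exact discrete-time FP, but our negative results do not.

**Related works.** The threshold of three actions appears in Krishna and Sjöström [1998]. They show that, in almost every game, no open set of CFP paths converges *cyclically* to an NE in which both players use more than two actions. This does not give a non-convergent path, since convergence need not be cyclic.

Periodic orbits have been computed in particular games [Shapley, 1964; Gaunersdorfer and Hofbauer, 1995], and Biggar and Papadimitriou [2026] study when a given cycle is stable. The closest results to ours are those of Sparrow et al. [2008] and van Strien and Sparrow [2011]. They find periodic orbits in a one-parameter family of $3\times3$ games that crosses the zero-sum class. We treat all zero-sum games with a unique NE, in all dimensions.

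Hofbauer [1995] conjectured that a game with a unique, completely mixed and stable NE is equivalent to a zero-sum game; see Ostrovski and van Strien [2011]. Theorem 3 proves this statement near Rock-Paper-Scissors, and we make no claim about its global form. Hofbauer and Hopkins [2005] prove an analogue in which stability is required under all smoothings of the best response.

The Hamiltonian structure of zero-sum CFP is due to van Strien [2011]. Our scheduling problem is the dual action principle of Clarke [1979] for that Hamiltonian. We also borrow a rearrangement idea from Haim-Kislev [2019], who shows that every convex polytope has an action-minimizing closed characteristic that visits each facet at most once.

**Paper organization.** Section 2 gives the background. Section 3 presents the general results, and Section 4 analyzes Rock-Paper-Scissors. Section 5 concludes. The Appendix contains the remaining proofs.

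## 2 Background

We write $\mathbf 1$ for the all-one vector, $e_i$ for the unit vectors, $[k]=\{1,\dots,k\}$, and $\Delta_k$ for the probability simplex. The largest coordinate of a vector $u$ is $\max u$. For matrices, $\langle C,D\rangle=\sum_{ij}C_{ij}D_{ij}$ and $\|C\|=\max_{ij}|C_{ij}|$. Integrals without limits are over $\mathbb T=\mathbb R/\mathbb Z$.

### 2.1 Games and Nash equilibrium

A game $\mathbf G=(A,B)$ is a pair of $m\times n$ payoff matrices. The sets of mixed best responses are $\mathrm{BR}_1(q)$ and $\mathrm{BR}_2(p)$. The *Nash gap* of $(p,q)$ is
$$\max Aq+\max B^\top p-p^\top(A+B)q .$$
It is nonnegative and vanishes exactly at the NE.

Multiplying $A$ and $B$ by positive constants, or adding a *non-strategic* game $(\mathbf 1u^\top,v\mathbf 1^\top)$, preserves best responses. We denote by $\mathcal S(\mathcal Z)$ the games obtained in this way from zero-sum games.

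The Hodge decomposition [Candogan et al., 2011] writes a game as the sum of a normalized potential game $\mathbf P\in\mathcal P$, a normalized harmonic game $\mathbf H\in\mathcal H$, and a non-strategic game. For square games, $\mathcal H$ consists of the games $(C,-C)$ in which $C$ has zero row and column sums. The linear space $\mathcal P$ contains $(C,C)$ for each such $C$.

### 2.2 Games near a zero-sum game

For completely mixed $p,q\in\Delta_k$, let
$$\mathcal V(p,q)=\{Z\in\mathbb R^{k\times k}:Zq=0,\ p^\top Z=0\},\qquad L=\{x\in\mathbb R^k:\mathbf 1^\top x=0\}.$$
Call $Z\in\mathcal V(p,q)$ *regular* if it has rank $k-1$. Almost every $Z$ is regular. In that case $Z$ and $Z^\top$ induce isomorphisms $L\to\mathbb R^k/\mathbb R\mathbf 1$.

Suppose that a zero-sum game has a unique NE. By Bohnenblust et al. [1950], its two supports have the same size $k$, and unused actions are strictly worse than used ones. Moreover, the payoff matrix on the supports, with the value subtracted, is regular. We call this matrix the *core*.

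Every NE of a nearby game is close to the original one, so it has the same supports. Regularity then shows that a nearby game has a unique NE $(\hat p,\hat q)$, which depends smoothly on the payoffs. Near this NE, only actions of the core are best responses.

For a $k\times k$ game near $(Z,-Z)$ with $Z$ regular, replace $A$ by $A-\mathbf 1\hat p^\top A$ and $B$ by $B-B\hat q\mathbf 1^\top$. This non-strategic change gives $A,B\in\mathcal V(\hat p,\hat q)$. We call the resulting game *centered*.

### 2.3 Fictitious play

A *weakened FP* is a sequence
$$p(t+1)=\frac{t\,p(t)+e_{i_t}}{t+1},\qquad q(t+1)=\frac{t\,q(t)+e_{j_t}}{t+1},$$
where $i_t$ and $j_t$ are $\epsilon_t$-best responses to $q(t)$ and $p(t)$, and $\epsilon_t\to0$. Discrete-time FP (DFP) is the case $\epsilon_t=0$.

A CFP is a locally Lipschitz solution of $t\dot p\in\mathrm{BR}_1(q)-p$, $t\dot q\in\mathrm{BR}_2(p)-q$ for $t\ge1$. In the time $s=\ln t$ it solves
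$$\dot p\in\mathrm{BR}_1(q)-p,\qquad \dot q\in\mathrm{BR}_2(p)-q.\tag{1}$$
A *Shapley orbit* is a periodic solution of (1) that contains no NE. It gives a CFP that does not converge.

We use the following known fact: every limit point of a CFP or a weakened FP lies on a solution $\mathbb R\to\Delta_m\times\Delta_n$ of (1) [Benaïm et al., 2005; Leslie and Collins, 2006].

A measurable function $a$ with values in $\Delta_k$ *follows* a Lipschitz function $u$ with values in $\mathbb R^k$ if $a^\top u=\max u$ almost everywhere. It *uses* action $i$ if $a_i>0$ on a set of positive measure.

**Lemma 1.** *Suppose that $a$ follows $u$ on an interval.*

1. *$(\max u)'=a^\top u'$ almost everywhere.*
2. *If $a$ also follows $u+c$ for a constant vector $c$, then $c_i$ is the same for all actions $i$ that $a$ uses.*

*Proof.* For almost every time and every $i$ with $a_i>0$, the nonnegative function $\max u-u_i$ vanishes and is differentiable, so its derivative is zero. This gives the first part. The continuous function $\max(u+c)-\max u$ equals $c_i$ almost everywhere on $\{a_i>0\}$. It therefore takes finitely many values and is constant. ∎

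## 3 Perturbations of zero-sum games

We state the results in Section 3.1 and prove them in Section 3.2. Section 3.3 gives an example in which almost every direction destroys convergence.

### 3.1 When convergence is robust

**Theorem 1.** *Let $\mathbf Z$ be an $m\times n$ zero-sum game with a unique NE, in which each player uses $k$ actions.*

1. *If $k\le2$, then in every game sufficiently close to $\mathbf Z$, every DFP, weakened FP and CFP converges to the unique NE.*
2. *If $k\ge3$, then every neighborhood of $\mathbf Z$ contains a nonempty open set of games with a Shapley orbit. In these games the unique NE is Lyapunov unstable for (1), and some CFP and some weakened FP fail to converge.*

The second part follows from a more precise statement.

**Theorem 2.** *Let $k\ge3$ and let $p,q\in\Delta_k$ be completely mixed. For almost every $Z\in\mathcal V(p,q)$ there are a number $E>0$ and a distribution $\mu\ne pq^\top$ on action profiles, with marginals $p$ and $q$, that have the following property. Suppose that a game $\mathbf K=(K_1,K_2)$ satisfies*
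$$\gamma(\mathbf K):=\langle K_1+K_2,\ \mu-pq^\top\rangle>0 .$$
*Then $(Z,-Z)+\varepsilon\mathbf K$ has a Shapley orbit for all small $\varepsilon>0$. The orbit lies within $O(\varepsilon)$ of $(p,q)$. Its period is $(\gamma(\mathbf K)/E+o(1))\varepsilon$, and the Nash gap along it is $(\gamma(\mathbf K)+o(1))\varepsilon$. These statements are locally uniform in $\mathbf K$.*

Thus $\gamma(\mathbf K)$ is the total payoff that the players gain in $\mathbf K$ by correlating according to $\mu$.

**Corollary 1.** *Consider $n\times n$ games with $n\ge3$. For almost every $\mathbf H\in\mathcal H$ there is a nonzero linear functional $\gamma$ on $\mathcal P$ with the following property. If $\gamma(\mathbf P)\neq0$, then $\lambda\mathbf P+(1-\lambda)\mathbf H$ has a Shapley orbit for all sufficiently small $\lambda$ of the same sign as $\gamma(\mathbf P)$.*

*Proof.* Apply Theorem 2 with uniform $p,q$, with $\mathbf K=\pm\mathbf P$ and $\varepsilon=|\lambda|/(1-\lambda)$. For $C=\mu-pq^\top$ we have $(C,C)\in\mathcal P$ and $\gamma(C,C)>0$. ∎

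### 3.2 Proof by a game of schedules

The positive direction uses the standard Lyapunov argument for zero-sum games [Hofbauer and Sorin, 2006].

**Lemma 2.** *Let $\mathbf Z=(Z,-Z)$ have a unique NE. If $\mathbf G$ is close enough to $\mathbf Z$ and its restriction to the equilibrium supports lies in $\mathcal S(\mathcal Z)$, then every weakened FP and every CFP of $\mathbf G$ converges to its NE.*

*Proof.* Consider a solution of (1) defined on $\mathbb R$, with best responses $a,b$. By Lemma 1, $U=\max Aq+\max B^\top p$ satisfies $\dot U=a^\top(A+B)b-U$. Since $U$ is bounded on $\mathbb R$,
$$|U|\le\|A+B\|.\tag{2}$$
Hence $\max Zq+\max(-Z^\top p)$ is uniformly small, and the solution stays near the NE of $\mathbf Z$.

Every coordinate outside the supports then solves $\dot w=-w$ on $\mathbb R$, so it is zero. The solution is therefore also a solution for a zero-sum game equivalent to the restriction. By (2) for that game, it consists of equilibria of the restriction. These are equilibria of $\mathbf G$, because the other actions are not best responses. The fact in Section 2.3 completes the proof. ∎

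Inequality (2) also bounds every limiting Nash gap by $2\|A+B\|$. So the gap in Theorem 2 has the largest possible order.

For the negative direction, fix $k\ge2$ and a regular $Z\in\mathcal V(p,q)$. We look for orbits of short period $T$, and rescale both time and the distance to the NE by $T$.

**Definition 1.** Let $(A,B)$ be centered with NE $(\hat p,\hat q)$, and let $T\in\mathbb R$. A *$T$-loop* consists of Lipschitz maps $x,y:\mathbb T\to L$ and measurable maps $a,b:\mathbb T\to\Delta_k$ such that
$$x'=a-\hat p-Tx,\qquad y'=b-\hat q-Ty,\tag{3}$$
$a$ follows $Ay$, and $b$ follows $B^\top x$. Its *occupation measure* is $\mu=\int ab^\top$. Its *energy* is $E=\int H(x,y)$, where
$$H(x,y)=\max Ay+\max B^\top x .$$

For centered games near $(Z,-Z)$, the function $H$ is positive on $L\times L$ except at the origin. Lemma 1 gives $H'=a^\top(A+B)b-TH$ along a loop. Therefore
$$TE=\langle A+B,\mu\rangle.\tag{4}$$

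**Lemma 3.** *Suppose that a centered game near $(Z,-Z)$ has a $T$-loop with $T>0$ on which $(x,y)$ never vanishes. Then*
$$s\mapsto\big(\hat p+Tx(s/T),\ \hat q+Ty(s/T)\big)$$
*is a Shapley orbit. The NE is Lyapunov unstable, and some weakened FP is asymptotic to the orbit.*

We first find $0$-loops of $(Z,-Z)$. A *schedule* is a pair $z=(a,b)$ of measurable maps $\mathbb T\to\Delta_k$ with $\int a=p$ and $\int b=q$. Let $x_a$ and $y_b$ be the zero-mean primitives of $a-p$ and $b-q$.

We identify $z$ with $(x_a,y_b)$ and use the uniform norm. By the Arzelà–Ascoli theorem, the schedules form a compact convex set $\mathcal X$. Convergence in $\mathcal X$ is weak convergence of $(a,b)$. Define
$$\Phi(z)=\int a^\top Zy_b=-\int x_a^\top Zb .\tag{5}$$
The two integrals agree by integration by parts. The first is the natural objective of the row player, and the second is that of the column player. In the choice of schedules, the two opponents have identical interests.

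Call $z$ *critical* if neither player can raise $\Phi$ by changing only her own schedule. The function $\Phi$ is continuous, so it has maximizers, and they are critical.

**Lemma 4.** *A schedule is critical if and only if it is the pair $(a,b)$ of a $0$-loop of $(Z,-Z)$. This loop is unique and depends continuously on the critical schedule. It satisfies $H\equiv E=2\Phi(z)$ and $\langle Z,\mu\rangle=0$.*

Call a critical schedule *simple* if $\mathbb T$ splits into finitely many arcs, called *runs*, such that:

- one pure profile is played on each run;
- different runs have different profiles;
- both best responses along the $0$-loop are unique in the interior of each run.

The loop of a simple schedule is not constant, so its energy is positive. The next two propositions are the main steps. Their proofs are in the Appendix.

**Proposition 1.** *Let $k\ge3$. For almost every $Z\in\mathcal V(p,q)$, the function $\Phi$ has finitely many maximizers up to rotation of $\mathbb T$. Each of them is simple and has $\mu\ne pq^\top$.*

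**Proposition 2.** *Let $Z$ be regular. Suppose that $\Phi$ has finitely many maximizers up to rotation, and let $z^*$ be a simple one. If centered games $\mathbf G_n$ converge to $(Z,-Z)$, then $\mathbf G_n$ has a $T_n$-loop for all large $n$. These loops can be chosen so that $T_n\to0$, the paths $(x_n,y_n)$ converge uniformly to the $0$-loop of $z^*$, and the occupation measures converge to that of $z^*$.*

*Proof of Theorem 2.* Take a regular $Z$ as in Proposition 1. Let $\mu$ and $E$ be the occupation measure and energy of one maximizer. Let $(A,B)$ be the centered form of $(Z,-Z)+\varepsilon\mathbf K$. Then $A+B=O(\varepsilon)$, and $A+B$ differs from $\varepsilon(K_1+K_2)$ by a matrix $\mathbf 1u^\top+v\mathbf 1^\top$.

Proposition 2 gives a $T$-loop with $\mu_\varepsilon\to\mu$ and $E_\varepsilon\to E$. By (4) and $\hat p^\top(A+B)\hat q=0$,
$$TE_\varepsilon=\langle A+B,\mu_\varepsilon-\hat p\hat q^\top\rangle=\langle A+B,\mu-pq^\top\rangle+o(\varepsilon)=\varepsilon\gamma(\mathbf K)+o(\varepsilon).$$
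The last step holds because $\mu-pq^\top$ has zero row and column sums.

Thus $T>0$, and Lemma 3 gives a Shapley orbit of period $T$. The Nash gap along it is
$$TH(x,y)-T^2x^\top(A+B)y=\varepsilon\gamma(\mathbf K)+o(\varepsilon).$$
The argument applies along all sequences $\varepsilon_n\downarrow0$ and $\mathbf K_n\to\mathbf K$, which gives local uniformity. ∎

*Proof of Theorem 1.* If $k=1$, the restriction to the supports is trivially in $\mathcal S(\mathcal Z)$. If $k=2$, the space $\mathcal V(\hat p,\hat q)$ has dimension one. The two matrices of the centered restriction are then proportional, and the ratio is negative by continuity. In both cases Lemma 2 applies.

Let $k\ge3$. Move the core slightly within $\mathcal V(p,q)$ so that Theorem 2 applies to it. The new zero-sum game $\mathbf Z'$ has the same unique NE. Since $\gamma\ne0$, we can let $\mathbf K$ range over a small open ball of $m\times n$ games whose restrictions have $\gamma$ bounded below by a positive constant.

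The games $\mathbf Z'+\varepsilon\mathbf K$ with $0<\varepsilon<\varepsilon_0$ form an open set, and their restrictions have Shapley orbits. These orbits and the other paths from Lemma 3 stay near the NE, apart from finitely many initial steps of the weakened FP. No action outside the core is a best response there, so they are paths of the full game. ∎

### 3.3 An example with almost all directions

When there are several maximizers, each contributes its own half-space. In *matching pennies with $k$ actions*, the column player pays $1$ to the row player if their actions agree, and nothing otherwise. Here the half-spaces cover almost all directions.

**Proposition 3.** *Let $\mathbf Z$ be matching pennies with $k\ge3$ actions. Suppose that $\sum_i(K_1+K_2)_{i,\sigma(i)}$ is not the same for all cyclic permutations $\sigma$ of length $k$. Then $\mathbf Z+\varepsilon\mathbf K$ has a Shapley orbit for all small $\varepsilon\ne0$, of either sign.*

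## 4 Analysis on Rock-Paper-Scissors

Label the actions by $0,1,2$ modulo $3$. Rock-Paper-Scissors is the zero-sum game with $Z_{j+1,j}=1$, $Z_{j-1,j}=-1$ and $Z_{jj}=0$. Up to scaling and relabeling, it is the harmonic part of the Shapley game [Chen et al., 2022].

**Theorem 3.** *Rock-Paper-Scissors has a neighborhood in the space of $3\times3$ games in which the following are equivalent:*

1. *$\mathbf G\in\mathcal S(\mathcal Z)$;*
2. *every CFP converges to the NE;*
3. *every weakened FP converges to the NE;*
4. *the NE is Lyapunov stable for (1);*
5. *there is no Shapley orbit.*

We exhibit four cycles such that every departure from $\mathcal S(\mathcal Z)$ rewards at least one of them.

### 4.1 Four cycles

In a centered game, put $\Xi(t)=t\,(p(t)-\hat p,\ q(t)-\hat q)$. Best responses depend only on the direction of $\Xi$. While CFP plays the profile $(i,j)$,
$$\dot\Xi=(e_i-\hat p,\ e_j-\hat q),\qquad \frac{d}{dt}H(\Xi)=(A+B)_{ij}.\tag{6}$$

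In Rock-Paper-Scissors, consider a player who plays $i$ and has cumulative payoff vector $u$. Her *leads* are $(u_i-u_{i+1},\,u_i-u_{i+2})$. They move with velocity $(-1,-2)$ while she loses, $(-1,1)$ during a draw, and $(2,1)$ while she wins.

At the start of a run that is not a draw, let $(g_1,g_2)$ be the loser's leads and $(g_3,g_4)$ the winner's. These are linear coordinates for $\Xi$. We need two moves.

- If $0<g_2<2g_1$, the loser switches from $i$ to $i+2$ after time $g_2/2$. The new state is
$$M_1g=(g_2+g_3,\ \ g_2/2+g_4,\ \ 0,\ \ g_1-g_2/2).$$
- If $0<2g_1<g_2<4g_1+g_3$, she switches to $i+1$ after time $g_1$. She draws for time $g_2-2g_1$ and then switches to $i+2$. The new state is
$$M_2g=(4g_1-g_2+g_3,\ \ g_2-g_1+g_4,\ \ g_2-2g_1,\ \ 0).$$

Each move exchanges loser and winner and raises the losing action by one. So the initial profile returns after six moves.

The state $(2,2,0,1)$ is fixed by $M_1$. This is Shapley's cycle. Its occupation measure $\mu^S$ is uniform on the six off-diagonal profiles.

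A second cycle is
$$(3,4,3,0)\xrightarrow{M_1}(7,2,0,1)\xrightarrow{M_1}(2,2,0,6)\xrightarrow{M_1}(2,7,0,1)\xrightarrow{M_2}(1,6,3,0)\xrightarrow{M_2}(1,5,4,0)\xrightarrow{M_2}(3,4,3,0).$$
Starting from the profile $(0,1)$, it has the following runs.

| profile | (0,1) | (2,1) | (2,0) | (1,0) | (1,1) | (1,2) | (2,2) | (0,2) | (0,0) |
|---|---|---|---|---|---|---|---|---|---|
| length | 2 | 1 | 1 | 2 | 3 | 1 | 4 | 1 | 3 |

Its occupation measure is
$$\mu^0=\frac1{18}\begin{pmatrix}3&2&1\\2&3&1\\1&1&4\end{pmatrix}.$$
Cyclic relabeling of the actions gives two more cycles, with measures $\mu^1$ and $\mu^2$.

**Lemma 5.** *Let $C\ne0$ be a symmetric $3\times3$ matrix with zero row sums. Then $\langle C,\mu\rangle>0$ for some $\mu\in\{\mu^S,\mu^0,\mu^1,\mu^2\}$.*

*Proof.* We have $\mu^0+\mu^1+\mu^2+2\mu^S=\frac59\mathbf 1\mathbf 1^\top$. If no inner product is positive, then all four vanish. The symmetric matrices with zero row sums form a space of dimension three. The matrices $\mu^r-\frac19\mathbf 1\mathbf 1^\top$, $r=0,1,2$, are a basis of it, because their diagonals are independent. Hence $C=0$. ∎

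### 4.2 Continuation of the cycles

**Lemma 6.** *Let $\mu$ be one of the four measures. For centered games $\mathbf G=(A,B)$ near Rock-Paper-Scissors there are distributions $\mu_{\mathbf G}$, tending to $\mu$ as $\mathbf G$ tends to Rock-Paper-Scissors, with the following property. If $\langle A+B,\mu_{\mathbf G}\rangle>0$, then the conclusions of Lemma 3 hold for $\mathbf G$.*

*Proof.* At every switch of the cycle, exactly one player is indifferent, between exactly two actions. Their payoff difference crosses zero with nonzero speed. So nearby states of nearby games follow the same sequence of profiles. By (6), the return map to the initial switching hyperplane is linear, and it depends continuously on $\mathbf G$.

For Rock-Paper-Scissors this map fixes the initial state and preserves $\sum_r g_r$. Consider its restriction to the plane $\sum_rg_r=0$ inside the switching hyperplane, in the coordinates $(g_1,g_2)$. For the two kinds of cycle it is
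$$\begin{pmatrix}0&1\\-1&-1/2\end{pmatrix}^{6}\qquad\text{and}\qquad\begin{pmatrix}131/2&-87/8\\-24&4\end{pmatrix}.$$
The matrix under the sixth power has determinant $1$ and trace $-1/2$, so its eigenvalues are not sixth roots of unity. The second matrix has determinant $1$ and trace $139/2$. Neither restriction has eigenvalue $1$, so $1$ is a simple eigenvalue of the return map.

The return map of $\mathbf G$ therefore has a real eigenvalue $r$ near $1$, with an eigenvector $\xi$ near the initial state. Let $t_{\mathbf G}$ be the duration of the passage from $\xi$ to $r\xi$, and let $\mu_{\mathbf G}$ be its occupation measure. By (6),
$$(r-1)H(\xi)=t_{\mathbf G}\langle A+B,\mu_{\mathbf G}\rangle .$$

Suppose that the right side is positive, so $r>1$. Place the passage on $[t_0,rt_0]$, where $t_0=t_{\mathbf G}/(r-1)$, and extend it by $\Xi(rt)=r\,\Xi(t)$. With $T=\ln r$, the map $\theta\mapsto T^{-1}e^{-T\theta}\Xi(e^{T\theta})$ is a $T$-loop that never vanishes. Lemma 3 applies. ∎

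*Proof of Theorem 3.* In a zero-sum game the Nash gap is $U$, and $\dot U=-U$. Together with Lemma 2, this shows that 1 implies 2–5.

Conversely, let games $\mathbf G_n\notin\mathcal S(\mathcal Z)$ tend to Rock-Paper-Scissors. It suffices to show that 2–5 all fail along a subsequence. Center each game. Then multiply $B_n$ by a constant tending to $1$ so that $C_n=A_n+B_n$ is orthogonal to $Z$. We have $C_n\neq0$, since $\mathbf G_n\notin\mathcal S(\mathcal Z)$.

Along a subsequence, $C_n/\|C_n\|\to C\neq0$. The limit has zero row and column sums and is orthogonal to $Z$. Every antisymmetric $3\times3$ matrix with zero row sums is a multiple of $Z$, so $C$ is symmetric. Lemma 5 gives a cycle with $\langle C,\mu\rangle>0$. Then $\langle C_n,\mu_{\mathbf G_n}\rangle>0$ for large $n$, and Lemma 6 applies. ∎

## 5 Conclusion and future work

For a zero-sum game with a unique NE, convergence of CFP is an open property exactly when the NE uses at most two actions per player. With more actions, a generic zero-sum game has a cycle that correlates the players, and an arbitrarily small common reward for that correlation makes beliefs cycle forever. Near Rock-Paper-Scissors, the convergent class used by Chen et al. [2022] cannot be enlarged at all for CFP.

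Two questions remain. The first is whether Theorem 3 holds near almost every zero-sum game with a unique, completely mixed NE and $k\ge3$. This would follow from a sufficiently rich supply of persistent cycles. The second is whether the negative part of Theorem 1 holds for exact DFP. Rounding can push DFP off an unstable orbit, so this needs a different argument.

## Appendix A. Proofs in Section 3

We repeatedly use the following form of Lagrange duality.

**Multiplier rule.** Consider maximizing $\int\alpha^\top u$ over measurable $\alpha:\mathbb T\to\Delta_k$, subject to finitely many constraints $\int\alpha^\top f_r=c_r$, where $u$ and $f_r$ are Lipschitz. The optimal value is a bounded concave function of $c$ on the convex set of attainable vectors $c$.

At a relative interior point, its supergradients along the affine hull form a nonempty compact convex set. They are uniformly bounded when $u$ is bounded and $c$ stays in a compact subset of the relative interior.

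A feasible $\alpha$ follows $u+\sum_r\lambda_rf_r$ if and only if $\alpha$ is optimal and $-\lambda$ is a supergradient. Indeed, both statements say that $\alpha$ maximizes the Lagrangian without constraints.

We also use that "$\alpha$ follows $u$" is equivalent to $\int(\max u-\alpha^\top u)=0$. This relation is preserved under weak limits in $\alpha$ and uniform limits in $u$.

### A.1 Proof of Lemma 3

Let $P(s)=\hat p+Tx(s/T)$ and $Q(s)=\hat q+Ty(s/T)$. By (3), $\dot P=a-P$ and $\dot Q=b-Q$. A periodic solution of these equations is an exponentially weighted average of past values of $(a,b)$, so it lies in $\Delta_k\times\Delta_k$. Since $AQ=TAy$ and $B^\top P=TB^\top x$, it solves (1). It avoids the unique NE.

For $c>0$, assign to the time $t+c$ the beliefs
$$(\hat p,\hat q)+\frac{t}{t+c}\big(P(\ln t)-\hat p,\ Q(\ln t)-\hat q\big),\qquad t>0 .$$
They have the same best responses as $(P,Q)(\ln t)$, and differentiation shows that they solve the CFP equations. They tend to the NE as $t\to0$ and approach the orbit as $t\to\infty$. So the NE is unstable.

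For weakened FP, divide time into the blocks $[r^2,(r+1)^2)$. In each block, take the time that the CFP $(P,Q)(\ln t)$ spends on each action. Round these times up or down to integers while keeping their sum, and play the actions that many times. The resulting beliefs differ from $(P,Q)(\ln t)$ by $O(t^{-1/2})$. Each action played is an exact best response to the CFP at some time in the same block. Hence $\epsilon_t=O(t^{-1/2})$. ∎

### A.2 Proof of Lemma 4

By the multiplier rule, $z$ is critical if and only if $a$ follows $Zy_b+u$ and $b$ follows $-Z^\top x_a+w$, for some constant vectors $u,w$. By regularity, $u\equiv Z\bar y$ and $w\equiv-Z^\top\bar x$ modulo $\mathbf 1$, for some $\bar x,\bar y\in L$. So the condition says that $(x_a+\bar x,\ y_b+\bar y)$ is a $0$-loop.

Every action is used, so Lemma 1(2) gives uniqueness. Since $A+B=0$ and $T=0$, the function $H$ is constant along the loop. Its integral is $2\Phi(z)$ by (5). Integrating $(\max Zy)'=a^\top Zb$ gives $\langle Z,\mu\rangle=0$.

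Finally, $H=2\Phi$ is bounded, so the $0$-loops are uniformly bounded and uniformly Lipschitz. Their limits are $0$-loops, and continuity follows from uniqueness. ∎

### A.3 Proof of Proposition 1

Write $\mathcal V=\mathcal V(p,q)$. We take $Z$ regular and exclude finitely many further null sets.

**Step 1: every maximizer is simple.** Fix $i,j$ and sets $I\subseteq[k]\setminus\{i\}$ and $J\subseteq[k]\setminus\{j\}$ that are neither both empty nor both of size $k-1$. We require
$$\sum_{l\in J}q_l(Z_{il}-Z_{ij})\ne\sum_{h\in I}p_h(Z_{hj}-Z_{ij}).\tag{7}$$

This excludes only a hyperplane. Indeed, row $i$ and column $j$ of a matrix in $\mathcal V$ can be any vectors $u\perp q$ and $v\perp p$ with $u_j=v_i$. To see this, take $\alpha u^\top+v\beta^\top-u_j\alpha\beta^\top$, where $\alpha\perp p$, $\beta\perp q$ and $\alpha_i=\beta_j=1$. So the $2k-2$ possible summands in (7) are subject to just one relation, namely that the two full sums agree.

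Singletons in (7) show that the entries within each row, and within each column, are distinct.

Let $z=(a,b)$ be a maximizer with loop $(x,y)$, and suppose that $\mu_{ij}>0$. Put
$$\ell=(Zy)_i-(Z^\top x)_j,\qquad\Theta=\{\theta:\ell(\theta)=E\}.$$
The closed set $\Theta$ consists of the times at which both $i$ and $j$ are best responses. Thus $a_ib_j=0$ almost everywhere outside $\Theta$.

*Claim. If $\theta_1\neq\theta_2$ lie in $\Theta$, then $z=(e_i,e_j)$ almost everywhere on one of the two arcs between them.*

Let $w=a_ib_j/2$. Replace $z$ by $(a-we_i,\ b-we_j)/(1-w)$, run in the new time $(1-w)\,d\theta$. This removes the amount $\mu_{ij}/2$ of the profile $(i,j)$. For $0<\sigma<\mu_{ij}/2$, reinsert it as pure runs of lengths $\sigma$ at $\theta_1$ and $\mu_{ij}/2-\sigma$ at $\theta_2$. The result is a schedule $z^\sigma$.

The value $\Phi=\oint dx^\top Zy$ is invariant under translation and reparametrization of the closed curve $(x,y)$. Hold $(x,y)$ constant on the inserted runs. The new curve is then $(x,y)+\psi\,(e_i-p,\ e_j-q)$, where $\psi$ is periodic and changes only where $\ell=E$. Integration by parts gives
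$$\Phi(z^\sigma)-\Phi(z)=\oint\ell\,d\psi+Z_{ij}\oint\psi\,d\psi=0 .$$
So every $z^\sigma$ is a maximizer and has a $0$-loop.

For $r=1,2$, let $I_r$ consist of $i$ and the rows used on the $r$-th arc. Define $J_r$ in the same way. Take $\sigma\ne\sigma'$, and extend each arc slightly into the inserted runs. On the $r$-th extended arc, $z^\sigma$ and $z^{\sigma'}$ agree up to a shift of time. Their vectors $Zy$ therefore differ there by a constant $c^r$, and
$$c^1-c^2=\pm(\sigma-\sigma')Ze_j .$$
By Lemma 1(2), $c^r$ is constant on $I_r$. The entries of $Ze_j$ are distinct, so $I_1\cap I_2=\{i\}$. Similarly, $J_1\cap J_2=\{j\}$.

Consequently, every action other than $i,j$ that is used on the first arc has all its mass there. The identity $\ell(\theta_2)-\ell(\theta_1)=0$ is then equality in (7), with $I=I_1\setminus\{i\}$ and $J=J_1\setminus\{j\}$. If both sets are empty, the first arc is pure. Otherwise both have size $k-1$, and the second arc is pure. This proves the claim.

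Since $\Theta$ has positive measure, the claim gives an arc on which $z=(e_i,e_j)$. Take a maximal such arc. By the claim again, $\Theta$ has no point outside its closure. So $a_ib_j$ is the indicator of one arc. These arcs tile $\mathbb T$, because $\sum_{ij}a_ib_j=1$.

On a run, the advantage of the played action over any other action is affine and nonnegative. Its slope is nonzero because the relevant entries of $Z$ are distinct. It is therefore positive in the interior of the run, and $z$ is simple.

**Step 2: there are finitely many maximizers.** Fix one of the finitely many sequences $(i_1,j_1),\dots,(i_d,j_d)$ of distinct profiles. For a schedule with these runs and lengths $\tau$, the value of $\Phi$ is
$$Q_Z(\tau)=\sum_{r<s}\tau_r\tau_sZ_{i_sj_r}+\frac12\sum_s\tau_s^2Z_{i_sj_s}.$$
The admissible changes of lengths form the space
$$D=\Big\{\delta\in\mathbb R^d:\sum_s\delta_se_{i_s}=0,\ \sum_s\delta_se_{j_s}=0\Big\}.$$

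The set $\mathcal C=\{Z\in\mathcal V:Q_Z\le0\text{ on }D\}$ is convex. We exclude its boundary, which is null.

If some nonzero $\delta\in D$ satisfies $Q_{Z'}(\delta)=0$ for all $Z'\in\mathcal V$, we fix one such vector $\delta^0$ and also exclude the set
$$\sum_s\delta^0_sZ_{i_sj_s}=0.\tag{8}$$
This set is a hyperplane of $\mathcal V$. Indeed, the profiles are distinct, so $\delta^0$ defines a nonzero matrix with zero row and column sums. Such a matrix cannot annihilate $\mathcal V$, because $\mathcal V$ and the matrices $\mathbf 1u^\top+v\mathbf 1^\top$ together span $\mathbb R^{k\times k}$.

Suppose that two different positive length vectors $\tau$ and $\tau+\delta$ give maximizers. The first-order condition at $\tau$ gives
$$Q_Z(\tau+\zeta)=Q_Z(\tau)+Q_Z(\zeta)\qquad(\zeta\in D).$$
Hence $Z\in\mathcal C$ and $Q_Z(\delta)=0$. As $Z$ is interior to $\mathcal C$, the linear function $Z'\mapsto Q_{Z'}(\delta)$ has a local maximum at $Z$. It is therefore identically zero, and so $\delta^0$ exists.

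Then $\tau+t\delta^0$ gives a maximizer for all small $t$. Each of these satisfies $\langle Z,\mu\rangle=0$ by Lemma 4. This yields (8), a contradiction. So each sequence of profiles carries at most one maximizer, up to rotation.

**Step 3: maximizers are correlated.** Suppose that a simple critical schedule has $\mu=pq^\top$. Then every profile $(i,j)$ has exactly one run, of length $p_iq_j$. A *row block* is a maximal arc with a constant row. It is *full* if it contains all $k$ profiles of that row. Define column blocks in the same way.

Start at any row block and proceed until a row is first repeated. This gives consecutive blocks with rows $r_0,r_1,\dots,r_c,r_0$, where $c\ge1$ and $r_0,\dots,r_c$ are distinct. Let $J_h$ be the set of columns in the block of $r_h$.

The function $\max Zy-(Zy)_{r_0}$ vanishes at the start of block $1$ and at the end of block $c$. Integrating its derivative gives
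$$\sum_{h=1}^cp_{r_h}\sum_{j\in J_h}q_j(Z_{r_hj}-Z_{r_0j})=0 .$$
On $\mathcal V$, the differences between the other rows and row $r_0$ are arbitrary vectors orthogonal to $q$. So this equation defines a hyperplane unless every $J_h$ equals $[k]$. We exclude these finitely many hyperplanes and their analogues for columns.

There is then a full row block. Starting the argument from that block gives a second one, in a different row. Likewise there are two full column blocks.

A full row block and a full column block share exactly one run. That run must be an end of both, and the two blocks extend from it in opposite directions. Thus each end of each of our four blocks is continued by another of the four, and together they cover $\mathbb T$. But for $k\ge3$, some profile lies outside these two rows and two columns. This is a contradiction. ∎

### A.4 Proof of Proposition 2

We use two classical results.

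- **Horn [1970].** Let $S_0\subseteq S_1\subseteq S_2$ be nonempty convex subsets of a Banach space, with $S_0,S_2$ compact and $S_1$ open in $S_2$. Let $F$ be a continuous map from $S_2$ into the space. Suppose that, for some $M\geq 1$, $F^j(S_1)\subseteq S_2$ for $1\le j<M$ and $F^j(S_1)\subseteq S_0$ for $M\le j<2M$. Then $F$ has a fixed point in $S_0$.
- **Cellina [1969].** Consider a correspondence from a compact metric space to a compact convex subset of a Banach space, with closed graph and nonempty convex values. Every neighborhood of its graph contains the graph of a continuous map into that subset.

Let $z^*=(a^*,b^*)$ have loop $\xi^*$ and energy $E^*=2\Phi^*>0$. The derivative of $\Phi$ at $z$ in the direction of $\tilde z$ is
$$\partial\Phi(z;\tilde z)=\int(\tilde a-a)^\top Zy_b-\int x_a^\top Z(\tilde b-b).$$
It is jointly continuous. Also, $\Phi(z+h(\tilde z-z))=\Phi(z)+h\,\partial\Phi(z;\tilde z)+O(h^2)$, uniformly in $z,\tilde z$.

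**Step 1: critical schedules near $z^*$ are maximizers.** Define the antisymmetric form
$$\omega\big((x,y),(\tilde x,\tilde y)\big)=\tilde x^\top Zy-x^\top Z\tilde y .$$
If $a$ and $b$ are best responses at $\xi$, then $\omega(\xi,(a-p,b-q))=H(\xi)$.

Let the runs of $z^*$ be $[t_{s-1},t_s]$, with midpoints $\theta_s$ and cyclic indices. Let $z$ be a critical schedule near $z^*$, with loop $\xi$ and energy $E$. By Lemma 4, $\xi$ is uniformly close to $\xi^*$. Since $z^*$ is simple, this has two consequences:

- on $[\theta_s,\theta_{s+1}]$, every best response at $\xi(\theta)$ is a best response at $\xi^*(t_s)$;
- the profile of the $s$-th run is a best response at $\xi(\theta_s)$.

Use the first property, summation by parts, and then the second property:
$$E^*=\sum_s\omega\big(\xi^*(t_s),\ \xi(\theta_{s+1})-\xi(\theta_s)\big)=\sum_s\omega\big(\xi(\theta_s),\ \xi^*(t_s)-\xi^*(t_{s-1})\big)=E .$$
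Hence $\Phi(z)=\Phi^*$.

**Step 2: removing rotations.** Since $a^*$ is not constant, there is a smooth $f:\mathbb T\to\mathbb R^k$ with $\int f=0$ and $\int a^{*\top}f'=1$. Let
$$\mathcal X_0=\Big\{z\in\mathcal X:\int a^\top f=\int a^{*\top}f\Big\},\qquad g(z)=\max_{\tilde z\in\mathcal X_0}\partial\Phi(z;\tilde z).$$

Rotating $z^*$ changes $\int a^\top f$ with nonzero derivative and keeps $\int a=p$. Constant controls attain every mean in $\Delta_k$. By convexity, $(p,\int a^{*\top}f)$ is interior, within $\Delta_k\times\mathbb R$, to the set of attainable values of $(\int\alpha,\int\alpha^\top f)$. So the multiplier rule applies with the extra constraint. We denote its multiplier by $\kappa$.

Suppose that periodic $x,y$ satisfy (3) in a centered game, that $a$ follows $Ay+\kappa f$, and that $b$ follows $B^\top x$. Integrating the derivative of $\max(Ay+\kappa f)+\max B^\top x$ gives
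$$\langle A+B,\mu\rangle-T\int\big(a^\top Ay+x^\top Bb\big)+\kappa\int a^\top f'=0.\tag{9}$$

Let $z\in\mathcal X_0$ be near $z^*$, with $g(z)=0$. As in Lemma 4, the multiplier rule puts us in the setting of (9), with $A=Z$, $B=-Z$ and $T=0$. Hence $\kappa=0$ and $z$ is critical. By Step 1 it is a maximizer. There are finitely many maximizers up to rotation, so $z$ is a small rotation of $z^*$. As $z\in\mathcal X_0$, we get $z=z^*$.

Let $N_\rho$ be the closed ball of radius $\rho$ around $z^*$ in $\mathcal X_0$. For every small $\rho$, we have
$$g>0\ \text{ and }\ \Phi<\Phi^*\ \text{ on }N_\rho\setminus\{z^*\},\qquad \int a^\top f'>0\ \text{ and }\ 2\Phi\ge\tfrac34E^*\ \text{ on }N_\rho .$$
Fix such a $\rho$.

**Step 3: a local fixed point theorem.**

*Claim. There is $\eta>0$ with the following property. Let $\Lambda$ be a nonempty compact convex set in a Euclidean space. Let $\Gamma:N_\rho\times\Lambda\rightrightarrows\mathcal X_0\times\Lambda$ have closed graph and nonempty convex values. Suppose that*
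$$\partial\Phi(z;\tilde z)>g(z)-\eta\quad\text{whenever }(\tilde z,\tilde\lambda)\in\Gamma(z,\lambda).\tag{10}$$
*Then $\Gamma$ has a fixed point.*

The sets $W_c=\{z\in N_\rho:\Phi(z)\ge\Phi^*-c\}$ shrink to $z^*$ as $c\downarrow0$. Choose positive numbers $c_1$, $r$ and $c_0<c_1/2$, in this order, such that
$$W_{c_1}\subseteq N_{\rho/2},\qquad N_r\subseteq W_{c_1},\qquad W_{2c_0}\subseteq N_{r/2}.$$
Choose $\eta>0$ such that $g\ge3\eta$ on the compact set $\{z\in N_\rho:\Phi(z)\le\Phi^*-c_0\}$.

First let $\Gamma$ be a continuous map, and put $F=(1-h)\,\mathrm{id}+h\Gamma$. For small $h>0$, one step of $F$ moves $z$ by less than $\rho/2$ and changes $\Phi$ by less than $c_0$. By (10), it raises $\Phi$ by at least $h\eta$ whenever $\Phi\le\Phi^*-c_0$.

So $W_{c_1}\times\Lambda$ and $W_{2c_0}\times\Lambda$ are forward invariant. The first is mapped into the second after a bounded number of steps. Apply Horn's theorem with
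$$S_0=N_{r/2}\times\Lambda,\qquad S_1=\{z\in\mathcal X_0:\|z-z^*\|<r\}\times\Lambda,\qquad S_2=N_\rho\times\Lambda .$$
It gives a fixed point of $F$, which is a fixed point of $\Gamma$.

In general, the strict inequality (10) holds in a neighborhood of the compact graph of $\Gamma$. So Cellina's approximations have fixed points. Any limit of these is a fixed point of $\Gamma$. This proves the claim.

**Step 4: the correspondence.** Let $(A,B)$ be centered and close to $(Z,-Z)$. Let $\Lambda$ consist of the tuples
$$\lambda=(\bar x,\bar y,\kappa,T)\in L\times L\times\mathbb R\times\mathbb R,\qquad |\bar x|,|\bar y|,|\kappa|\le R,\quad|T|\le T_0<\tfrac12 .$$
We choose $R$, a number $\nu\in(0,\frac12)$, and $T_0$ below.

Let $\mathcal I$ send a zero-mean function to its zero-mean primitive. This operator has norm at most $1$. Given $(z,\lambda)$, put
$$x^0=\frac{(\mathrm{id}+T\mathcal I)^{-1}x_a}{1-\nu},\qquad y^0=\frac{(\mathrm{id}+T\mathcal I)^{-1}y_b}{1-\nu}.$$
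Maximize $\int(\alpha^\top Ay^0+x^{0\top}B\beta)$ over measurable $\alpha,\beta:\mathbb T\to\Delta_k$, subject to
$$\int\alpha=\hat p+T\bar x,\qquad\int\beta=\hat q+T\bar y,\qquad\int\alpha^\top f=\frac1{1-\nu}\int a^{*\top}f.\tag{11}$$

Since $A$ and $B^\top$ induce isomorphisms $L\to\mathbb R^k/\mathbb R\mathbf 1$, the multipliers can be written as $(\bar x^+,\bar y^+,\kappa^+)\in L\times L\times\mathbb R$, where
$$\alpha\text{ follows }A(y^0+\bar y^+)+\kappa^+f,\qquad\beta\text{ follows }B^\top(x^0+\bar x^+).\tag{12}$$
They have a uniform bound as long as the game is near $(Z,-Z)$ and the right sides of (11) stay in a fixed small neighborhood of $(p,q,\int a^{*\top}f)$. Let $R$ be this bound. It does not depend on $\rho$, $\nu$ or $T_0$.

Define $\Gamma(z,\lambda)$ as the set of all tuples $(\tilde z,\bar x^+,\bar y^+,\kappa^+,T^+)$ obtained from optimal controls and multipliers. Here
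$$\tilde z=\Big(p+(1-\nu)\big(\alpha-\textstyle\int\alpha\big),\ \ q+(1-\nu)\big(\beta-\int\beta\big)\Big),$$
and $T^+$ is the point of $[-T_0,T_0]$ nearest to $T-\kappa$.

Now choose $\nu$ small, then $T_0$ small, and finally $(A,B)$ close enough to $(Z,-Z)$. We check the hypotheses of Step 3.

- The right sides of (11) lie in the required neighborhood, so the multipliers are bounded by $R$.
- We have $(1-\nu)\int\alpha\le p$ and $(1-\nu)\int\beta\le q$ in every coordinate, so $\tilde z$ is a schedule. It lies in $\mathcal X_0$ by (11) and $\int f=0$.
- Each value of $\Gamma$ is an affine image of the product of the optimal set and the multiplier set. It is therefore nonempty and convex.
- The graph is closed, since (11) and (12) are closed conditions.
- At $\nu=T=0$ and $(A,B)=(Z,-Z)$, the problem is to maximize $\partial\Phi(z;\cdot)$ over $\mathcal X_0$, up to an additive constant. By the multiplier rule, its value is uniformly Lipschitz in the objective and in the right sides of (11). Also, $\tilde z-(\alpha,\beta)$ is uniformly small. Hence (10) holds.

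So $\Gamma$ has a fixed point.

**Step 5: the fixed point is a loop.** At the fixed point, put $x=x^0+\bar x$ and $y=y^0+\bar y$. Since $z=\tilde z$,
$$(x^0)'+Tx^0=\frac{a-p}{1-\nu}=\alpha-\hat p-T\bar x .$$
The same calculation applies to $y$. Thus $x,y,\alpha,\beta$ satisfy (3). By (12), identity (9) holds for the controls $\alpha,\beta$.

In that identity, $\int\alpha^\top f'=(1-\nu)^{-1}\int a^\top f'>0$. The integral multiplying $T$ is close to $2\Phi(z)$, so we may assume that it is at least $E^*/2$. We may also assume that $\|A+B\|<T_0E^*/2$.

If $\kappa>0$, then $T=T^+$ forces $T=-T_0$, and the left side of (9) is positive. If $\kappa<0$, then $T=T_0$, and the left side is negative. Hence $\kappa=0$, and $(x,y,\alpha,\beta)$ is a $T$-loop.

The numbers $\rho$, $\nu$ and $T_0$ can be taken arbitrarily small. Along $\mathbf G_n$ we therefore obtain loops with $T_n\to0$ and $(\alpha_n,\beta_n)\to z^*$ weakly. Since $z^*$ is pure, $\int\alpha_n^\top a^*\to1$ and $\int\beta_n^\top b^*\to1$. So the convergence holds in $L^1$, and the occupation measures converge.

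The paths $(x_n,y_n)$ are uniformly bounded and uniformly Lipschitz. Each limit of them is a $0$-loop with schedule $z^*$, which equals $\xi^*$ by Lemma 4. ∎

### A.5 Proof of Proposition 3

Put $h=1/k$. The core is $Z=\mathrm{Id}-h\mathbf 1\mathbf 1^\top$, and $p,q$ are uniform. Writing $y=y_b$, we have $\Phi=\sum_i\int a_iy_i$.

The slope of $y_i$ lies in $[-h,1-h]$. Each interval of length $c$ in its range is crossed both upwards and downwards, which takes time at least $c/(h(1-h))$. So the decreasing rearrangement $\varphi$ of $y_i$ on $[0,1]$ is Lipschitz with constant $h(1-h)$. As $\varphi$ has mean zero,
$$\int a_iy_i\le\int_0^h\varphi=\int_0^1-\varphi'(t)\,\min\{(1-h)t,\ h(1-t)\}\,dt\le\frac{h^2(1-h)^2}{2}.$$

Equality forces the range of $y_i$ to have length $h(1-h)$. Then $b_i$ is the indicator of one arc of length $h$. Equality also forces $a_i$ to be the indicator of the set of measure $h$ on which $y_i$ is largest. This is the same arc delayed by $h(1-h)$.

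These conditions can hold for all $i$ at once. So the maximizers correspond, up to rotation, to the cyclic orders $\sigma$ of the columns. The functions $y_i$ are translates of one another, and $a_i$ marks where $y_i$ exceeds a common level. Likewise, $b_i$ marks where $(x_a)_i$ is below a common level. Hence best responses are unique inside the runs, and the maximizers are simple.

The nonzero entries of their occupation measures are
$$\mu^\sigma_{ii}=h^2,\qquad\mu^\sigma_{i,\sigma(i)}=h(1-h).$$
The average of $\mu^\sigma$ over $\sigma$ is $pq^\top$. The numbers $\langle K_1+K_2,\mu^\sigma-pq^\top\rangle$ therefore have average zero. By hypothesis they are not all equal, so they take both signs. Proposition 2 applies to each maximizer, and the proof of Theorem 2 gives the result for $\mathbf K$ and for $-\mathbf K$. ∎
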